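# Bounding the Failure Probability of Power Decoding for Long One-point Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power decoding corrects errors beyond half the minimum distance, but it sometimes fails, and no bound on the probability of this has been known for powering degree above 3. We prove such bounds for any fixed powering degree, smaller multiplicity and interleaving degree, in every characteristic. They apply to one-point codes over large fields whose length is large compared with the genus, at rates where the chosen powering degree is useful. This includes long Reed–Solomon and Hermitian codes. The error positions are arbitrary and the error values are random. Without multiplicities, the decoder reaches its predicted radius exactly, with no genus penalty. With multiplicities, it reaches that radius up to a constant number of errors, plus the gonality if the characteristic is small. Consequently, long $h$-interleaved Reed–Solomon and Hermitian codes of rate $R$ can be Power decoded from any fraction of random errors below $1-R^{h/(h+1)}$.

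## I. Introduction

This article concerns the probability that Power decoding fails. The method was introduced for Reed–Solomon codes by Schmidt, Sidorenko and Bossert [2]. One raises the received word to the powers $1,\dots,\ell$ and solves the resulting key equations simultaneously. Building on work of Kampf and Li, Nielsen and Beelen [1] gave a sub-quadratic Power decoder for one-point Hermitian codes of length $n$ and pole order $m$. A degree count and simulations led them to the radius
$$\tfrac{\ell}{\ell+1}n-\tfrac12\ell m-\tfrac{\ell}{\ell+1},$$
in which the genus $g$ does not appear. They proved success only up to $(n-m-1-g)/2$ errors, and left the failure probability beyond this as an open problem.

The method has since been extended by a multiplicity $s$ [5], to $h$-interleaved codes [6], [7], and to general algebraic geometry codes [8], [9]. In each case a radius $\tau$ is found by comparing the numbers of equations and unknowns, and is then supported by simulation. For $\ell\ge2$, failure bounds are known only for Reed–Solomon codes with $\ell\le3$ and $s\le2$ [2]–[5]. A general conjecture appears already in [2]. Puchinger and Rosenkilde [6] conjectured that with $\varepsilon$ errors over $\mathbb F_q$, the failure probability is at most $q^{-b(\tau-\varepsilon)}$ for some $b>1$. The problem is restated as open in [7], [9].

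We prove bounds of this form. Fix $h,s,\ell$ with $s<\ell$, and a rate at which powering degree $\ell$ improves on $\ell-1$. Let $q$ and $n/(g+1)$ exceed a constant $C$ depending on these choices. For the decoder of [1], where $h=s=1$, we show that for every set of $\varepsilon\le\tau$ error positions the failure probability is at most
$$(C/q)^{\min\{(\ell+1)(\tau-\varepsilon)+1,\ n/C\}}.$$
The first exponent is the one a uniformly random linear system of the same size would give. The corresponding statement holds for every $h$. For $s>1$ we obtain the exponent $\min\{b(\tau-\varepsilon)-C,\ n/C\}$ with an explicit $b>1$. If the characteristic is at most $s$, then $\tau$ must here be lowered by the gonality, which is $1$ for Reed–Solomon codes and $n^{1/3}$ for Hermitian codes.

It follows that Power decoding approaches the relative radius $1-R^{h/(h+1)}$. This radius was put forward in [6], [7], [13], [14] under unproved independence assumptions. The classical proven radii for interleaved codes are about $\frac h{h+1}(1-R)$ [10], [11] and $1-R-R^{h/(h+1)}$ [12]. We do not alter the decoders, so they remain quasi-linear for Reed–Solomon codes and sub-quadratic for Hermitian codes.

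Two recent developments in list decoding are related. Beelen and Montanucci [15] remove the genus penalty from the Guruswami–Sudan algorithm at the cost of a factor of about $1+g\ell$ in complexity. Reed–Solomon codes in large characteristic can now be list decoded up to capacity in polynomial time [16], [17]. These are different algorithms, and their analyses do not bound the failure probability of Power decoding.

Section II describes the key equations and states the results. Section III develops the main tool, a bound for random families of lattices over a function field. We apply it to general multiplicities in Section IV and sharpen the result for $s=1$ in Section V. Section VI lists what remains open. Two technical arguments are placed in the appendices.

## II. One-point Codes and Their Key Equations

Let $F$ be a function field of genus $g$ with full constant field $\mathbb F_q$, and let $P_1,\dots,P_n,P_\infty$ be distinct rational places. We write $\mathcal O_P$, $v_P$ and $\pi_P$ for the valuation ring, the valuation and a local parameter at $P$. Let $x\in F$ be a non-constant function of least degree $\mu$, the gonality. Then $x$ is separating and $\mu\le g+1$. Reed–Solomon codes have $g=0$. Hermitian codes have $n=q^{3/2}$, $g<q/2$ and $\mu=\sqrt q$.

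A message is a vector $f\in\mathcal L(mP_\infty)^h$, where $m\ge0$. The received symbols are $r_i=f(P_i)+e_i\in\mathbb F_q^h$. The set $\mathcal E$ of error positions is fixed and has size $\varepsilon$. The values $e_i$, $i\in\mathcal E$, are independent and uniform on $\mathbb F_q^h\setminus\{0\}$.

We use multi-index notation in $z=(z_1,\dots,z_h)$. A family $\psi=(\psi_t)_{|t|\le\ell}$ of functions defines an $F$-linear form on polynomials of degree at most $\ell$ by $\psi[z^t]=\psi_t$.

**Definition 1.** A *solution of order $\delta$* is a family with $\psi_t\in\mathcal L((\delta+|t|m)P_\infty)$ and
$$v_{P_i}\big(\psi[(z-r_i)^\alpha]\big)\ge\min\{|\alpha|,s\}\qquad(1\le i\le n,\ |\alpha|\le\ell).\tag{1}$$
It is *genuine* if $\psi_t=\psi_0f^t$ for all $t$, and *spurious* otherwise.

By the binomial theorem, (1) is unchanged if $r_i$ is replaced by a vector of functions taking the value $r_i$ at $P_i$. Taking an interpolant of the received word shows that solutions to the key equations of [1], [5]–[7] are solutions in our sense. For $s=1$, condition (1) simply says $\psi_t(P_i)=r_i^t\psi_0(P_i)$.

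The genuine solutions are those with $\psi_t=\Lambda f^t$, where $\Lambda$ vanishes to order $s$ at the error positions. By Riemann's theorem there is a non-zero one of order $s\varepsilon+g$. The decoders find a minimal solution and divide the $\psi_t$ with $|t|=1$ by $\psi_0$. Their failure probability, including miscorrection, is therefore at most the following quantity.

**Definition 2.** $P_{\mathrm f}$ is the probability that a spurious solution of order $s\varepsilon+g$ exists.

Put
$$\mathcal T=\{t\in\mathbb N_0^h:1\le|t|\le\ell\},\qquad N=|\mathcal T|=\tbinom{h+\ell}{h}-1,\qquad c=\tbinom{h+s}{h+1}.$$
The predicted radius [7, eq. (12)] is
$$\tau=\Big(1-\frac{c}{s(N+1)}\Big)n-\frac{h\ell m}{(h+1)s}-\frac{N}{s(N+1)}.$$
We measure the distance to it by the integer $\Delta=s(N+1)(\tau-\varepsilon)$.

**Assumption 3.** Fix $\gamma>0$ and positive integers $h,s,\ell$ with $s<\ell$ or $s=\ell=1<h$. Let $C$ be a sufficiently large constant depending only on $\gamma,h,s,\ell$. We assume
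$$q\ge C,\qquad n\ge C(g+1),\qquad s(n-\tau)-\ell m\ge\gamma n.$$

The last condition says that $m/n$ stays below $(h+1)c/(\ell(N+1))$ by a fixed margin. Asymptotically, this is exactly the range in which powering degree $\ell$ gives a larger radius than $\ell-1$. For $h=1$ the limit is $s(s+1)/(\ell(\ell+1))$.

**Theorem 4.** Under Assumption 3, if $s=1$ and $\varepsilon\le\tau$, then
$$P_{\mathrm f}\le(C/q)^{\min\{\Delta+1,\ n/C\}}.$$

**Theorem 5.** Let $b=s(N+1)/(sN-c)>1$. Let $\mu_0=0$ if the characteristic exceeds $s$, and $\mu_0=\mu$ otherwise. Under Assumption 3, if $\varepsilon\le\tau$, then
$$P_{\mathrm f}\le(C/q)^{\min\{b(\tau-\mu_0-\varepsilon)-C,\ n/C\}}.$$

**Corollary 6.** For every $h\ge1$, $R\in(0,1)$ and $\xi>0$ there are $s,\ell,C$ with the following property. If $q\ge C$, $n\ge C(g+1)$, $m\le Rn$ and $\varepsilon\le(1-R^{h/(h+1)}-\xi)n$, then $P_{\mathrm f}\le q^{-n/C}$.

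Besides Reed–Solomon and Hermitian codes, the corollary covers codes from optimal towers over a fixed, sufficiently large field.

## III. Random Families of Lattices

This section makes no reference to decoding. We keep the notation $\mathcal T,N,s$ and assume $N\ge2$.

### A. Degrees and Duality

A *family* $\mathcal M$ consists of an $\mathcal O_P$-lattice $\mathcal M_P\subset F^{\mathcal T}$ for each place $P$, equal to $\mathcal O_P^{\mathcal T}$ for almost all $P$. Equivalently, it is a vector bundle on the curve. Put $\mathcal L(\mathcal M)=\bigcap_P\mathcal M_P$.

Let $W\subseteq F^{\mathcal T}$ be an $F$-subspace of dimension $a$, and let $\omega$ be the exterior product of a basis. Let $v_P^{\mathcal M}(\omega)$ be the largest $k$ with $\omega\in\pi_P^k\bigwedge^a\mathcal M_P$. The integer
$$\deg_{\mathcal M}W=\sum_Pv_P^{\mathcal M}(\omega)\deg P$$
does not depend on the basis. Put $\chi(\mathcal M)=\deg_{\mathcal M}F^{\mathcal T}+N(1-g)$.

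Fix a non-zero differential $\eta$. The dual lattice $\mathcal M_P^*$ consists of the $Q\in F^{\mathcal T}$ such that $\langle Q,\psi\rangle\eta$ is regular at $P$ for all $\psi\in\mathcal M_P$. The Riemann–Roch theorem for families [18, Ch. VI] states
$$\dim\mathcal L(\mathcal M)-\dim\mathcal L(\mathcal M^*)=\chi(\mathcal M)=-\chi(\mathcal M^*).\tag{2}$$

**Lemma 7.**

1. A subspace spanned by elements of $\mathcal L(\mathcal M)$ has non-negative degree.
2. Any $N$ elements of $\mathcal L(\mathcal M)$ that are independent over $F$ form a basis of $\mathcal M_P$ at all but at most $\deg_{\mathcal M}F^{\mathcal T}$ places.
3. If $W^\perp$ is spanned by elements of $\mathcal L(\mathcal M^*)$, then $\deg_{\mathcal M}W\ge\deg_{\mathcal M}F^{\mathcal T}-2Ng$.

*Proof.* The first two claims hold because every term $v_P^{\mathcal M}(\omega)$ is non-negative. For the third, a basis of $W^\perp$ in $\mathcal L(\mathcal M^*)$ embeds the quotient bundle in a sum of $\dim W^\perp$ canonical bundles. The quotient therefore has degree at most $(2g-2)\dim W^\perp$. ∎

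### B. Special Values

Write $\mathbf 1=(1,\dots,1)\in\mathbb F_q^h$.

**Definition 8.** A *random family* is given by divisors $G_t$ for $t\in\mathcal T$, a set $E$ of at most $n$ rational places outside their supports, and a sign $\sigma=\pm1$. For $P\notin E$ we put $\mathcal M_P=\bigoplus_t\pi_P^{-v_P(G_t)}\mathcal O_P$. For $P\in E$ we put $\mathcal M_P=\mathcal M_P(e_P)$, where the $e_P$ are independent and uniform on $\mathbb F_q^h\setminus\{0\}$. The lattices $\mathcal M_P(e)$ must satisfy:

1. $\pi_P^s\mathcal O_P^{\mathcal T}\subseteq\mathcal M_P(e)\subseteq\mathcal O_P^{\mathcal T}$, and the colength $\dim\mathcal O_P^{\mathcal T}/\mathcal M_P(e)$ does not depend on $e$;
2. $\mathcal M_P(e)=\operatorname{diag}(e^{\sigma t})\,\mathcal M_P(\mathbf 1)$ if no coordinate of $e$ is zero.

Note that $\chi(\mathcal M)$ is not random. We write $\deg_{\mathbf 1}$ for the degree when all $e_P=\mathbf 1$, and $F^S$ for the coordinate subspace given by $S\subseteq\mathcal T$. The next lemma compares an arbitrary subspace with a coordinate subspace. It is a quantitative form of degeneration under a torus, as used in geometric invariant theory [19].

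**Lemma 9.** Let $W$ be a non-zero proper subspace. There are a non-empty $S\subsetneq\mathcal T$ and sets $X_P(W)\subseteq\mathbb F_q^h\setminus\{0\}$ for $P\in E$, each of probability at most $2h(N\ell+1)/q$, such that for all values of the $e_P$,
$$\deg_{\mathcal M}W\le\deg_{\mathbf 1}F^S+sN\cdot\#\{P\in E:e_P\in X_P(W)\}.$$

*Proof.* Write $\omega=\sum_{S'}\omega_{S'}B_{S'}$ in the standard basis of the exterior power, and put $\Sigma S'=\sum_{t\in S'}t$. Fix a monomial order, and let $S$ be the set of leading positions of vectors in $W$. An echelon basis shows that $\omega_S\ne0$, and that $\Sigma S'\prec\Sigma S$ for every other $S'$ with $\omega_{S'}\ne0$.

Put $k_P=v_P(\omega_S)+v_P^{\mathbf 1}(B_S)$. By the product formula, $\sum_Pk_P\deg P=\deg_{\mathbf 1}F^S$. For $P\notin E$ the lattice is diagonal, so $v_P^{\mathcal M}(\omega)\le k_P$. For $P\in E$, the first condition of Definition 8 gives
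$$v_P^{\mathcal M}(\omega)\le v_P(\omega_S)\le k_P+sN.$$

It remains to remove the term $sN$ for most values $e$ of $e_P$. Take coordinates with respect to a basis of $\bigwedge^a\mathcal M_P(\mathbf 1)$, and choose a coordinate $\theta$ with $v_P(\theta(B_S))=v_P^{\mathbf 1}(B_S)$. If $e$ has no zero coordinate, the second condition gives
$$v_P^{\mathcal M}(\omega)\le v_P\Big(\sum_{S'}e^{-\sigma\Sigma S'}\omega_{S'}\theta(B_{S'})\Big).$$
The coefficient of $\pi_P^{k_P}$ in this sum is a Laurent polynomial in $e$. It is non-zero, because only $S$ contributes to the monomial $e^{-\sigma\Sigma S}$. After multiplication by a monomial, it has degree at most $N\ell$ in each variable.

Let $X_P(W)$ consist of its zeros and the vectors with a zero coordinate. This set has at most $h(N\ell+1)q^{h-1}$ elements, and outside it $v_P^{\mathcal M}(\omega)\le k_P$. ∎

We call $P$ *special for $W$* if $e_P\in X_P(W)$.

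### C. Non-zero Elements Are Unlikely

There are too many subspaces for a union bound. We will instead find subspaces that have many special places, and that can still be recovered when the value at one of these places is hidden.

**Proposition 10.** For every $\gamma_0>0$ there is $C_0=C_0(\gamma_0,h,s,\ell)$ with the following property. Let $\mathcal M$ be a random family whose colengths are at most $w$, where $w\ge1$, and put $D=-\chi(\mathcal M)$. Suppose that $D+g+1\le n/C_0$, and that $\deg_{\mathbf 1}F^S\le-\gamma_0n$ for every non-empty $S\subsetneq\mathcal T$. If
$$k=\Big\lfloor\frac{D-N(s-1)\mu}{w}\Big\rfloor-N$$
is positive, then $\Pr[\mathcal L(\mathcal M)\ne0]\le(C_0/q)^k$.

*Proof.* For $I\subseteq E$, let $\mathcal M^I$ be the family with $\mathcal M_P$ replaced by $\mathcal O_P^{\mathcal T}$ for $P\in I$. Let $A$ be the pole divisor of $x$. We define three spaces:

- $K_I$ consists of the elements of $\mathcal L((\mathcal M^I)^*)$ that vanish on $(s-1)A$, as sections of that bundle.
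- $W_I\subseteq F^{\mathcal T}$ is the orthogonal complement of $K_I$.
- $W_I'$ is the line spanned by the first non-zero element of $\mathcal L(\mathcal M^I)$, if any, in a fixed enumeration of $F^{\mathcal T}$.

These depend only on the $e_P$ with $P\notin I$. Moreover, $W_I$ grows with $I$.

Assume $\mathcal L(\mathcal M)\ne0$, and put $k'=k+N$. For $|I|\le k'$, equation (2) gives
$$\dim K_I\ge1+D-w|I|-N(s-1)\mu\ge1,$$
so $W_I$ is proper. Starting from $I=\emptyset$, we add $k'$ places to $I$, one at a time. Call the step adding $P$ *charged* if $P$ is special for $W_{I\cup P}$ or for $W'_{I\cup P}$. There are two cases.

*Case 1: $W_I\ne0$.* Since $K_I\subseteq\mathcal L(\mathcal M^*)$, Lemma 7 gives $\deg_{\mathcal M}W_I\ge-D-N(g+1)$. Choose any $P\notin I$ that is special for $W_I$. The step is charged unless $W_{I\cup P}$ is strictly larger than $W_I$, and that happens at most $N$ times in all.

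*Case 2: $W_I=0$.* Now $K_I$ spans $F^{\mathcal T}$. By Lemma 7 and the Hurwitz formula, all but at most $D+Ng+5(g+1)$ places $P\in E\setminus I$ have two properties: $x-x(P)$ is a local parameter at $P$, and $K_I$ contains a basis of $\mathcal M_P^*$.

We have $x^jK_I\subseteq\mathcal L((\mathcal M^I)^*)$ for $j<s$. At such a place, $\mathcal L((\mathcal M^I)^*)$ therefore maps onto $\mathcal M_P^*/\pi_P^s\mathcal M_P^*$. The dual of $\mathcal O_P^{\mathcal T}$ contains $\pi_P^s\mathcal M_P^*$. Hence adding $P$ to $I$ lowers $\dim\mathcal L((\mathcal M^I)^*)$ by exactly the colength at $P$, and (2) gives
$$\mathcal L(\mathcal M^{I\cup P})=\mathcal L(\mathcal M^I).$$
In particular $W'_{I\cup P}=W_I'$. The line $W'_I$ has non-negative degree in $\mathcal M^I$, so $\deg_{\mathcal M}W_I'\ge-w|I|\ge-D$. Choose any $P$ with the two properties that is special for $W_I'$. This step is charged.

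In both cases Lemma 9 supplies at least $(\gamma_0n-D-N(g+1))/(sN)$ special places. For $C_0$ large, at least $\gamma_0n/(2sN)$ choices remain at each step. So $\mathcal L(\mathcal M)\ne0$ implies that at least $(\gamma_0n/(2sN))^{k'}$ sequences of $k'$ distinct places have $k$ or more charged steps.

Now fix a sequence and $k$ of its steps. Reveal the values outside the sequence, and then those in the sequence from last to first. When $e_P$ is revealed, the spaces $W_{I\cup P}$ and $W'_{I\cup P}$ are already known. (A space that is undefined, zero or full has no special places.) The $k$ steps are therefore all charged with probability at most $(4h(N\ell+1)/q)^k$. Taking expectations gives
$$\Pr[\mathcal L(\mathcal M)\ne0]\Big(\frac{\gamma_0n}{2sN}\Big)^{k'}\le(2n)^{k'}\Big(\frac{4h(N\ell+1)}q\Big)^k.$$
Since $k'\le(N+1)k$, the claim follows. ∎

## IV. Power Decoding with Multiplicities

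### A. Removing the Genuine Solutions

Let $V$ be the $\mathbb F_q$-span of the $z^t$ with $t\in\mathcal T$. Let $\mathfrak m_e\subset\mathbb F_q[z]$ be the ideal of the point $e$. For an integer $\beta\ge0$, define a family $\mathcal M_\beta$ by $E=\{P_i:i\in\mathcal E\}$ and
$$G_t=(s\varepsilon+g+\beta+|t|m)P_\infty-\min\{|t|,s\}\sum_{i\notin\mathcal E}P_i,$$
$$\mathcal M_P(e)=\{\psi\in\mathcal O_P^{\mathcal T}:v_P(\psi[p])\ge j\text{ for all }p\in V\cap\mathfrak m_e^j,\ 1\le j\le s\}.$$
Then $\deg G_t=s\varepsilon+g+\beta-d_t$, where
$$d_t=\min\{|t|,s\}(n-\varepsilon)-|t|m.$$
Write $d(S)=\sum_{t\in S}d_t$. Using $\sum_t\min\{|t|,s\}=s(N+1)-c$ and $\sum_t|t|=(N+1)h\ell/(h+1)$, we obtain
$$d(\mathcal T)=c\varepsilon+\Delta+N.\tag{3}$$

The following lemma rests on translation to the zero codeword, as in [4], [5].

**Lemma 11.** If a spurious solution of order $s\varepsilon+g$ exists, then $\mathcal L(\mathcal M_0)\ne0$.

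*Proof.* Put $\psi_t'=\psi[(z-f)^t]$. Since $f+e_i$ takes the value $r_i$ at $P_i$, the family $\psi'$ is a solution of the same order for the received word $(e_i)$. At a correct position, (1) says that $\psi'_t$ vanishes to order $\min\{|t|,s\}$. At an error position, it implies the conditions defining $\mathcal M_P(e_i)$. Thus $(\psi_t')_{t\in\mathcal T}\in\mathcal L(\mathcal M_0)$. This vector is zero only if $\psi$ is $\psi_0$ times evaluation at $f$, that is, only if $\psi$ is genuine. ∎

For a finite set $T\subset\mathbb N_0^h$, let $H_T(j)$ be the dimension of the span of the $z^t$, $t\in T$, modulo $\mathfrak m_{\mathbf 1}^{j+1}$. Put $\rho_j(T)=\sum_{i<j}H_T(i)$. These numbers depend on the characteristic.

**Lemma 12.** $\mathcal M_\beta$ is a random family with colengths $sN-c$ and $\chi(\mathcal M_\beta)=N\beta-\Delta$. Under Assumption 3, if $\varepsilon\le\tau$, then every non-empty $S\subsetneq\mathcal T$ satisfies
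$$\deg_{\mathbf 1}F^S\le N(g+\beta)-\frac{\gamma n}{c\ell^2}.$$

*Proof.* The second condition of Definition 8 follows by scaling the variables $z$. Membership in $\mathcal M_P(e)$ says that for $1\le j\le s$, the coefficient of $\pi_P^{j-1}$ in $\psi$ annihilates $V\cap\mathfrak m_e^j$. Some $z_k$ is non-zero at $e$, and $V$ contains $z_kp$ whenever $\deg p<\ell$. Hence $V$ maps onto $\mathbb F_q[z]/\mathfrak m_e^j$ for $j\le\ell$, and the colength is $sN-c$.

Let $T=\mathcal T\setminus S$ and $e=\mathbf 1$. On $F^S$, the conditions for a given $j$ have rank
$$\Big(N-\tbinom{h+j-1}{h}\Big)-\big(|T|-H_T(j-1)\big).$$
These ranks sum to $s|S|-c+\rho_s(T)$, so
$$\deg_{\mathbf 1}F^S=|S|(g+\beta)-d(S)+\varepsilon\big(c-\rho_s(T)\big).$$
For $S=\mathcal T$, this and (3) give the value of $\chi$. For non-empty proper $S$, Lemma 17 in Appendix A gives
$$d(S)\ge\frac{d(\mathcal T)}c\big(c-\rho_s(T)\big)+\frac{\gamma n}{c\ell^2}.$$
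Since $d(\mathcal T)\ge c\varepsilon$ and $\rho_s(T)\le c$, the bound follows. ∎

### B. Decoding Performance

**Proposition 13.** There are constants $\kappa>0$ and $C_0$, depending only on $\gamma,h,s,\ell$, such that under Assumption 3, if $0\le\Delta\le\kappa n$ and $0\le\beta\le\kappa n$, then
$$\Pr[\mathcal L(\mathcal M_\beta)\ne0]\le(C_0/q)^{\frac{\Delta-N\beta-N(s-1)\mu_0}{sN-c}-N-1}.$$

*Proof.* We may assume that the exponent is positive. For $\kappa$ small and $C$ large, Lemma 12 verifies the hypotheses of Proposition 10 with $\gamma_0=\gamma/(2c\ell^2)$ and $D=\Delta-N\beta$. This proves the bound with $\mu$ in place of $\mu_0$, which suffices if $s=1$ or the characteristic is at most $s$. The remaining case is treated in Appendix B. ∎

*Proof of Theorem 5.* If $\Delta\le\kappa n$, combine Lemma 11 with Proposition 13 for $\beta=0$.

Otherwise, enlarge $\mathcal E$ to a set $\mathcal E'$ of size $\varepsilon'$ whose parameter $\Delta'$ satisfies $\kappa n-s(N+1)<\Delta'\le\kappa n$. There is a non-zero function in $\mathcal L((s(\varepsilon'-\varepsilon)+g)P_\infty)$ that vanishes to order $s$ at the new positions. Multiplication by it embeds $\mathcal L(\mathcal M_0)$ in the space $\mathcal L(\mathcal M_g)$ belonging to $\mathcal E'$, whatever the new error values are. Apply Proposition 13 to the latter. Since $\mu\le g+1\le n/C$, the exponent is at least $n/C$ for $C$ large. ∎

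*Proof of Corollary 6.* Choose a rational $y$ with $1<y<R^{-1/(h+1)}$, and let $s\to\infty$ with $\ell=ys$ integral. Then $c/(s(N+1))\to y^{-h}/(h+1)$. Consequently,
$$\frac{s(n-\tau)-\ell m}{sn}\ge\frac{y^{-h}-yR}{h+1}-o(1),\qquad\frac\tau n\ge1-\frac{y^{-h}+hyR}{h+1}-o(1).$$
The first limit is positive. The second tends to $1-R^{h/(h+1)}$ as $y\to R^{-1/(h+1)}$. Fix $y$ and $s$ so that the first bound is positive and the second is within $\xi/2$ of this value. Apply Theorem 5 and enlarge $C$. ∎

## V. Power Decoding without Multiplicities

We now prove Theorem 4. We will show that, apart from very rare events, failure is described by $\Delta+1$ or more equations in the error values that meet transversally. Bézout's inequality then counts the failing errors.

Let $s=1$, so that $c=1$ and $d_t=n-\varepsilon-|t|m\ge\gamma n$. Put $y=\lfloor\kappa_1n\rfloor$, where $\kappa_1>0$ is a sufficiently small constant chosen before $C$. If $\Delta\ge y$, then Theorem 5 already gives an exponent linear in $n$. We may therefore assume $0\le\Delta<y$. Number the positions so that $\mathcal E=\{1,\dots,\varepsilon\}$. By (3) we have $\varepsilon>y$.

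### A. Failure as a Linear Dependence

Let $\mathcal C_t\subseteq\mathbb F_q^\varepsilon$ be the evaluation of $\mathcal L(G_t)$ at the error positions, with $\beta=0$. We have $\deg G_t=\varepsilon+g-d_t$, and (3) gives $\gamma n\le d_t\le\varepsilon+\Delta+N-\gamma n$. Hence $2g-2<\deg G_t<\varepsilon$. Evaluation is therefore injective, $\mathcal C_t$ has minimum distance at least $\gamma n-g$, and $\dim\mathcal C_t^\perp=d_t-1$. By (3), the space
$$U=\bigoplus_{t\in\mathcal T}\mathcal C_t^\perp$$
has dimension exactly $\varepsilon+\Delta$. The genus has cancelled.

For $Q=(Q_t)\in U$ put $Q_i(z)=\sum_tQ_{t,i}z^t$. Define $\phi_i\in U^*$ by $\phi_i(Q)=Q_i(e_i)$. Then
$$\sum_i\lambda_i\phi_i=0\iff(\lambda_ie_i^t)_i\in\mathcal C_t\ \text{ for all }t\in\mathcal T.\tag{4}$$
For $s=1$, the lattice condition at $P_i$ says that $(\psi_t(P_i))_t$ is a multiple of $(e_i^t)_t$. So $\mathcal L(\mathcal M_0)\ne0$ if and only if $\phi_1,\dots,\phi_\varepsilon$ are dependent. By (4), every non-zero relation $\lambda$ has weight at least $\gamma n-g$.

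### B. Two Rare Events

Let $\mathcal A$ be the event that $\phi_1,\dots,\phi_{\varepsilon-y}$ are dependent. Let $\mathcal B$ be the event that some non-zero $Q\in U$ has $Q_i(e_i)=0$ for all $i\le\varepsilon-y$, and has $\nabla Q_i(e_i)=0$ for at least $3y$ of these $i$.

**Lemma 14.** For $C$ large, $\Pr[\mathcal A\cup\mathcal B]\le\frac12(C/q)^{n/C}$.

*Proof.* By (4), the event $\mathcal A$ gives a non-zero element of the space $\mathcal L(\mathcal M_y)$ belonging to the error positions $1,\dots,\varepsilon-y$. For these positions $\Delta$ is replaced by $\Delta+(N+1)y$. Proposition 13 gives $\Pr[\mathcal A]\le(C_0/q)^{y/N-N-1}$.

For $\mathcal B$, fix a set $J$ of $3y$ indices where the gradient is to vanish. The code $\mathcal C_t^\perp$ is the evaluation code of a divisor of degree $d_t+g-2$ whose support avoids the error positions [20, Prop. 2.2.10]. Use these divisors to define a random family on $P_1,\dots,P_{\varepsilon-y}$, with $\sigma=-1$. At $P_i$ we require $\sum_tQ_t(P_i)z^t$ to lie in $\mathfrak m_{e_i}^2$ if $i\in J$, and in $\mathfrak m_{e_i}$ otherwise.

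The colength is $1$ outside $J$. On $J$ it is $h+1$ if $\ell\ge2$, and $h\ge2$ if $\ell=1$. Thus $D=-\chi$ satisfies $y\le D\le3hy$. A non-empty proper $S$ omits some $t$, and $F^S$ is subject to at least one condition at each of the $\varepsilon-y$ places. Hence
$$\deg_{\mathbf 1}F^S\le(\varepsilon+\Delta+N-\gamma n)+Ng-(\varepsilon-y)\le-\gamma n/2.$$
Proposition 10 and a union bound over $J$ give $\Pr[\mathcal B]\le2^n(C_0/q)^{y/(h+1)-N-1}$. Both exponents are linear in $n$, so the factor $2^n$ can be absorbed into $C$. ∎

### C. Counting the Remaining Failures

For $\varepsilon-y<j\le\varepsilon$, let $\mathcal F_j$ be the event that $\mathcal B$ does not occur and that $j$ is least with $\phi_1,\dots,\phi_j$ dependent.

**Lemma 15.** Let $r=\Delta+1+\varepsilon-j$ and $C_1=4h(\ell+1)^2/\gamma$. Then $\Pr[\mathcal F_j]\le(C_1/q)^r$.

*Proof.* On $\mathcal F_j$, the relation $\lambda$ among $\phi_1,\dots,\phi_j$ is unique up to scaling. Their common kernel $K\subseteq U$ has dimension $r\le2y$.

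Consider sequences $(i_1,k_1),\dots,(i_r,k_r)$ with distinct $i_a\le j$ and $1\le k_a\le h$. Call such a sequence *good* if $\mathcal F_j$ occurs, all $\lambda_{i_a}$ are non-zero, and the $r$ forms
$$Q\mapsto\frac{\partial Q_{i_a}}{\partial z_{k_a}}(e_{i_a})\tag{5}$$
are independent on $K$.

On $\mathcal F_j$ there are at least $(\gamma n/2)^r$ good sequences. Indeed, given fewer than $r$ terms, take a non-zero $Q\in K$ annihilated by their forms. As $\mathcal B$ does not occur, its gradient vanishes at fewer than $4y$ indices $i\le j$. This leaves at least $\gamma n-g-6y\ge\gamma n/2$ unused indices with $\lambda_i\ne0$ and non-zero gradient, and each of them extends the sequence.

Next we bound the probability that a fixed sequence is good. Condition on all coordinates of the error except the $r$ entries $\zeta_a=e_{i_a,k_a}$. If the sequence is good for some $\zeta$, then the other $j-r$ forms $\phi_i$ with $i\le j$ are independent. The quotient $Z$ of $U^*$ by their span then has dimension $2r-1$.

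Scale $\lambda$ so that $\lambda_{i_1}=1$. Each good $\zeta$ gives a solution of
$$\sum_{a=1}^r\lambda_{i_a}\phi_{i_a}=0\quad\text{in }Z.\tag{6}$$
These are $2r-1$ equations of degree at most $\ell+1$ in the $2r-1$ unknowns $\zeta_1,\dots,\zeta_r,\lambda_{i_2},\dots,\lambda_{i_r}$.

The Jacobian of (6) is invertible at this solution. Its columns for the $\lambda_{i_a}$ are $\phi_{i_2},\dots,\phi_{i_r}$, which form a basis of the kernel of the restriction map $Z\to K^*$. Its columns for the $\zeta_a$ restrict to non-zero multiples of the forms (5), which form a basis of $K^*$.

By Bézout's inequality [21], the number of isolated solutions of (6) is at most $(\ell+1)^{2r-1}$. Each value of $\zeta$ has conditional probability at most $(q-1)^{-r}$, and there are at most $(hn)^r$ sequences. Therefore
$$\Pr[\mathcal F_j]\,(\gamma n/2)^r\le(hn)^r(\ell+1)^{2r-1}(q-1)^{-r},$$
which gives the claim. ∎

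*Proof of Theorem 4.* By Lemma 11 and (4), a spurious solution implies $\mathcal A$, $\mathcal B$ or some $\mathcal F_j$. Hence
$$P_{\mathrm f}\le\tfrac12(C/q)^{n/C}+\sum_{r\ge\Delta+1}(C_1/q)^r.$$
For $q\ge C\ge4C_1$, the sum is at most $\frac12(C/q)^{\Delta+1}$. ∎

## VI. Conclusion

Under Assumption 3, the radius found for Power decoding by counting equations is justified: exactly when $s=1$, and up to $\mu_0+O(1)$ errors when $s>1$. Only the error values need to be random.

Several questions remain. Our constants are large, so the bounds say nothing about the short codes simulated in [1], [7]. The base of the bounds is $C/q$, where the conjecture in [6] has $1/q$, and we prove no matching lower bound. For $s>1$ we have not obtained the exponent $\Delta+1$, nor removed the gonality in small characteristic. Finally, we do not treat $s=\ell>1$ or the classical decoder with $h=s=\ell=1$.

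## Appendix A: An Inequality for Sets of Monomials

Let $\mathcal S_j=\{t\in\mathbb N_0^h:|t|\le j\}$, and let $\iota_1,\dots,\iota_h$ be the unit vectors. Put
$$c_j=\tbinom{h+j}{h+1}=\sum_{i<j}|\mathcal S_i|,\qquad\sigma_j(T)=\sum_{t\in T\cap\mathcal S_j}|t|.$$
Then $c_s=c$, and $\sigma_j(\mathcal T)=hc_j$ for $j\le\ell$.

**Lemma 16.** Let $T\subset\mathbb N_0^h$ be finite and $j\ge1$. In every characteristic:

1. $\sigma_j(T)\le h\rho_j(T)$. Equality forces $|T\cap((j-i)\iota_k+\mathcal S_i)|=H_T(i)$ for all $i<j$ and all $k$.
2. $\rho_{j+1}(T)/c_{j+1}\le\rho_j(T)/c_j$.

*Proof.* Monomials are units modulo $\mathfrak m_{\mathbf 1}^{i+1}$. So the monomials with exponents in any translate of $\mathcal S_i$ are independent modulo this ideal, and such a translate contains at most $H_T(i)$ elements of $T$. The first claim follows from
$$\sum_{t\in T\cap\mathcal S_j}t_k=\sum_{i<j}\big|T\cap((j-i)\iota_k+\mathcal S_i)\big|.$$

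For the second claim we use a form of the $p$-adic criterion for order sequences [22]. Expanding $z^t$ at $\mathbf 1$ shows that $H_T(i)$ is the dimension of the span of the functions $t\mapsto\binom t\alpha$ on $T$, for $|\alpha|\le i$. Order the $\alpha$ by a graded monomial order. Let $O$ consist of those $\alpha$ whose function is not in the span of the earlier ones. Then $|O\cap\mathcal S_i|=H_T(i)$.

The product $\binom t\alpha\binom t{\alpha'}$ equals $\binom{\alpha+\alpha'}\alpha\binom t{\alpha+\alpha'}$ plus an integer combination of functions with componentwise smaller indices. If $\alpha\notin O$, multiply its expression in earlier functions by $\binom t{\alpha'}$. This shows that $\alpha+\alpha'\notin O$ whenever $\binom{\alpha+\alpha'}\alpha\ne0$ in $\mathbb F_q$. So $\binom t\alpha$ vanishes on $O$ for every $\alpha\notin O$, and hence $H_O(i)\le|O\cap\mathcal S_i|=H_T(i)$.

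Applying the first claim to $O$, we get
$$jH_T(j)=j|O\cap\mathcal S_j|=\sigma_j(O)+\sum_{i<j}|O\cap\mathcal S_i|\le(h+1)\rho_j(T).$$
Thus $\rho_{j+1}(T)\le\frac{j+h+1}j\rho_j(T)=\frac{c_{j+1}}{c_j}\rho_j(T)$. ∎

**Lemma 17.** Under Assumption 3, if $\varepsilon\le\tau$, then every non-empty $T\subsetneq\mathcal T$ satisfies
$$d(T)\le\frac{\rho_s(T)}c\,d(\mathcal T)-\frac{\gamma n}{c\ell^2}.$$

*Proof.* Put $w_j=s(n-\varepsilon)/(j(j+1))$ for $s\le j<\ell$, and $w_\ell=(s(n-\varepsilon)-\ell m)/\ell$. Each $w_j$ is at least $\gamma n/\ell^2$. A telescoping sum gives $d(T')=\sum_{j=s}^\ell w_j\sigma_j(T')$ for every $T'\subseteq\mathcal T$. By Lemma 16,
$$\sigma_j(T)\le h\rho_j(T)\le\frac{\rho_s(T)}c\,\sigma_j(\mathcal T)\qquad(s\le j\le\ell).\tag{7}$$
The two ends differ by a multiple of $1/c$. It therefore suffices to show that they differ for some $j$. Suppose they do not.

We claim that $H_T(i)=|\mathcal S_i|$ for all $i<s$. This holds for $i=0$. Assume it for some $i\le s-2$. Then $s<\ell$, and equality in (7) for $j=s$ and $j=s+1$ shows that $T$ contains both $(s-i)\iota_k+\mathcal S_i$ and $(s+1-i)\iota_k+\mathcal S_i$ for every $k$. The span of the $z^t$, $t\in T$, thus contains
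$$z_k^{s-i}(z_k-1)(z-\mathbf 1)^\alpha\qquad(|\alpha|=i,\ 1\le k\le h).$$
These elements span $\mathfrak m_{\mathbf 1}^{i+1}/\mathfrak m_{\mathbf 1}^{i+2}$, which proves the claim for $i+1$.

Hence $\rho_s(T)=c$. Equality for $j=\ell$ now gives $\sigma_\ell(T)=\sigma_\ell(\mathcal T)$, so $T=\mathcal T$, a contradiction. ∎

## Appendix B: Characteristic Greater than the Multiplicity

We complete the proof of Proposition 13 when $1<s<\ell$ and the characteristic exceeds $s$. Follow the proof of Proposition 10 for $\mathcal M=\mathcal M_\beta$, now with $K_I=\mathcal L((\mathcal M^I)^*)$ and $k=\lfloor D/w\rfloor-N$. Only Case 2 used the function $x$. We replace it by differentiation with respect to a moving point, a device familiar from [23].

Choose $\eta$ without zeros or poles in $E$. Fix $P\in E\setminus I$, write $\pi=\pi_P$, and view dual vectors as polynomials $\sum_tQ_tz^t$. Then $\pi^s\mathcal M_P^*$ consists of the elements of $\mathcal O_P\otimes V$ with a zero of multiplicity at least $s$ at $(P,e_P)$.

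Let $\mathcal N$ be $\mathcal M^I$ with the lattice at $P$ replaced by $\pi^s\mathcal O_P^{\mathcal T}$, and put $J=\pi^s\mathcal L(\mathcal N^*)$. This space depends only on the values outside $I\cup P$. Let $r(e)$ be the rank of the map sending an element of $J$ to its $c$ coefficients of total degree less than $s$ in $\pi$ and $z-e$. Define $r'(e)$ likewise for total degree at most $s$.

Call $e$ *deficient* if $r(e)<r(\mathbf e)$, where $\mathbf e$ is a vector of indeterminates. Deficient values are zeros of a non-zero minor of degree at most $c\ell$, so they have probability at most $2c\ell/q$.

**Lemma 18.** Suppose that $K_I$ contains a basis of $\mathcal M_P^*$, and that some element of $\mathcal L(\mathcal M^I)$ lies outside $\pi^s\mathcal O_P^{\mathcal T}$. Then $e_P$ is deficient.

*Proof.* We have $\mathcal L(\mathcal N)\subsetneq\mathcal L(\mathcal M^I)$ and $\chi(\mathcal N)=\chi(\mathcal M^I)-c$. So (2) gives
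$$r(e_P)=\dim\mathcal L(\mathcal N^*)-\dim K_I<c.$$

As $\ell>s$, every non-zero form of degree $s$ in $\pi$ and $z-e_P$ is the initial form of an element of $\pi^s\mathcal M_P^*$. By the first hypothesis, this element can be taken in $J$. Thus $r'(e_P)=r(e_P)+\binom{h+s}h$.

Suppose that $e_P$ is not deficient. Then $r'(\mathbf e)\ge r'(e_P)=r(\mathbf e)+\binom{h+s}h$. So every monomial $\pi^a(z-\mathbf e)^\alpha$ of degree $s$ is the initial form of an element of $J\otimes\mathbb F_q(\mathbf e)$.

This space is closed under $\partial/\partial\mathbf e_k$. If $1\le\alpha_k\le s$, that derivative changes the initial form $\pi^a(z-\mathbf e)^\alpha$ into $-\alpha_k\pi^a(z-\mathbf e)^{\alpha-\iota_k}$, which is non-zero by the assumption on the characteristic. Repeating this, every monomial of degree less than $s$ occurs as an initial form. Hence $r(\mathbf e)=c>r(e_P)$, a contradiction. ∎

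In Case 2, the first hypothesis fails at no more than $D+Ng$ places. For the second, a non-zero element of $\mathcal L(\mathcal M)$ has a non-zero component in some $\mathcal L(G_t)$, and
$$\deg G_t=s\varepsilon+g+\beta-d_t\le s\varepsilon+g+\beta-\gamma n/s.$$
This component therefore vanishes to order less than $s$ at $\gamma n/(2s^2)$ or more places of $E$. For $\kappa$ small and $C$ large, Lemma 18 applies to at least $\gamma n/(4s^2)$ places outside $I$.

Choose any of these places, and count a step as charged also when $e_P$ is deficient. The final count in the proof of Proposition 10 then goes through with a larger $C_0$. ∎
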